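# SOLO: a Sample-Once Linear bounding Oracle with constant query time

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness certifier bounds the same activation function by lines once per neuron, and only the interval changes between calls. The SOL algorithm computes each bound to within $\varepsilon$ of the smallest discrepancy volume, starting from scratch every time. We ask what one more bound has to cost once the function has been sampled, and show that the cost is constant. Take $n=O(1/\varepsilon)$ samples of an arbitrary univariate Lipschitz function, or $n=O(1/\sqrt\varepsilon)$ samples if its derivative is Lipschitz. In $O(n)$ time we turn them into $3n+o(n)$ bits, from which a sound $\varepsilon$-optimal bound on any interval is obtained with $O(1)$ word operations in the worst case. The sample size, preprocessing time and memory are optimal up to constant factors. The best known data structure for convex hulls of subpaths takes $O(\log n)$ time and $O(n)$ words for the same task. We also prove that without a smoothness assumption no structure of near-linear size achieves constant time.

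## 1 Introduction

Certifiers based on bound propagation [17, 18] replace each activation function by an upper and a lower linear bound on the interval of its possible inputs. Biktairov and Deshmukh [2] showed that an upper bound has the smallest discrepancy volume exactly when it touches the upper convex hull of the function at the center of the region. Their algorithm SOL finds an $\varepsilon$-optimal bound by alternating between sampling and solving a discrete problem. In one variable its proven running time is $O(\varepsilon^{-2})$, and its measured time on popular activations grows like $\log^2\frac1\varepsilon$.

This cost is paid again for every neuron and every input, although the function stays the same. For bounds of slope zero the repetition can be avoided: such a bound is a range maximum, which takes constant time after linear preprocessing [1]. *Can optimal linear bounds be as cheap as constant ones?* The difficulty is that the optimal slope depends jointly on both ends of the interval. Tabulating it takes quadratic space, and the standard ways of computing it involve a search.

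We answer the question positively for functions of one variable, which include every activation evaluated in [2]. Our contributions are the following.

- We construct a data structure, SOLO, that returns an $\varepsilon$-optimal bound on any interval in constant time, for both smoothness classes of [2] (Theorem 2). In the same time it returns a near-tightest bound with a prescribed slope, or at a prescribed point.
- We show that its memory is optimal, and that preparing for all intervals costs only a constant factor more than solving one worst-case instance (Proposition 7).
- We show that the underlying discrete problem requires $\Omega(\log\log n)$ time if smoothness is dropped (Proposition 8).
- For boxes in any fixed dimension we obtain logarithmic query time (Proposition 9).

These are complexity results. The hidden constants are very large, and we make no claim about the speed of an implementation.

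## 2 Related work

LinSyn [13] and SOL [2] treat every region separately. Paulsen and Wang [14] move work offline by learning templates, without a guarantee of near-optimality. The closest method in verification is SLiR [8]. It builds a piecewise linear envelope of the activation once, and finds the intercept for a given slope by scanning the pieces that meet the interval.

In computational geometry, the hull edge above a given abscissa is called a bridge [9]. Our discrete problem is therefore a special case of subpath convex hull queries. Guibas, Hershberger and Snoeyink [6] studied these queries, and Wang [16] obtained $O(\log n)$ time with $O(n)$ words. His structure handles arbitrary simple paths. Ours uses the integrality and smoothness of a rounded sample. Word operations were used for sublogarithmic, but nonconstant, dynamic hull queries by Demaine and Pătraşcu [3].

| Approach | Preprocessing | Stored data | Time per bound |
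|---|---|---|---|
| SOL [2] | none | none | $O(\varepsilon^{-2})$ |
| Subpath hulls [16] on the sample | $O(n)$ | $O(n)$ words | $O(\log n)$ |
| SOLO | $O(n)$ | $3n+o(n)$ bits | $O(1)$ |

Several ingredients are classical. Overlapping intervals and shared tables for tiny blocks come from range minimum structures [1, 4]. We also use fusion trees [5], a form of the hull tree of Overmars and van Leeuwen [10], and Jarník's count of the edges of a convex lattice chain [7]. The iteration of Section 4.4 follows the defect correction principle [15]. Our main observation is that a small precomputed model lets each step of this iteration gain a constant fraction of all the required digits.

## 3 Repeated linear bounding

We discuss upper bounds only, since lower bounds follow by negation. Write $\operatorname{conv}_R f$ for the least concave majorant of $f$ on $R$. By [2, Proposition 1 and Theorem 1], the discrepancy volume of a linear upper bound $g$ exceeds the optimum by exactly

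$$|R|\,\big(g(x_c)-\operatorname{conv}_R f(x_c)\big), \tag{1}$$

where $x_c$ is the center of $R$. We call $g$ *$\varepsilon$-optimal* if (1) is at most $\varepsilon$.

**Definition (Repeated linear bounding problem).** *Given $f:[0,D]\to\mathbb R$ and $\varepsilon>0$, build a data structure that returns an $\varepsilon$-optimal upper bound on any interval $R\subseteq[0,D]$ without evaluating $f$ again.*

Set $\eta=\varepsilon/(3D)$, and let

$$n=\left\lceil \frac{3L_1D^2}{\varepsilon}\right\rceil \qquad\text{or}\qquad n=\left\lceil\sqrt{\frac{3L_2D^3}{2\varepsilon}}\,\right\rceil \tag{2}$$

according to whether $f$ is $L_1$-Lipschitz or $f'$ is $L_2$-Lipschitz. The sample is $y_i=\lfloor f(iD/n)/\eta\rfloor$ for $0\le i\le n$. Let $\tilde f$ be the piecewise linear function through the points $(iD/n,\eta y_i)$.

We work on a word RAM with multiplication and division, whose words have at least $\log n$ bits. The parameters, the samples and the numbers in a query are fractions occupying $O(1)$ words. All arithmetic is exact.

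**Proposition 1.** *The sample satisfies $|y_{i-1}-2y_i+y_{i+1}|\le3$. Moreover, $f\le\tilde f+2\eta\le f+\varepsilon/D$.*

*Proof.* On an interval of length $\ell$, the function differs from its chord by at most $L_1\ell/2$, respectively $L_2\ell^2/8$. For $\ell\le2D/n$ this is at most $\eta$. Hence the second differences of $f/\eta$ on the grid lie in $[-2,2]$. Rounding changes them by less than $2$, which gives the first claim. The chord estimate and the rounding also give $-\eta\le f-\tilde f\le2\eta$. $\square$

It thus suffices to bound $\tilde f$ exactly and add $2\eta$.

A *path of length $N$* is a function $y$ on $[0,N]$ that is linear between consecutive integers, takes integer values at integers, and has second differences in $[-3,3]$. Subtracting a linear function with integer coefficients, we normalize it to $y(0)=y(1)=0$, so that $|y|=O(N^2)$.

For $I=[u,v]\subseteq[0,N]$, with endpoints that need not be integers, define

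$$h_I(a)=\max_{\xi\in I}\,\big(y(\xi)-a\xi\big),$$

and let $p_I(a)$ be the leftmost maximizer. The *edges* of $I$ are the maximal intervals on which $\operatorname{conv}_I y$ is linear. Their endpoints are the *vertices* of $I$. Every vertex is $u$, $v$ or an integer. For $x\in[u,v)$, the *edge at $x$* is the edge $[p,q]$ with $p\le x<q$, and $\theta_I(x)$ is its slope.

**Definition (Discrete repeated bounding problem).** *Preprocess a path for two queries: $\mathrm{Touch}(I,a)$ returns $p_I(a)$ and $h_I(a)$, and $\mathrm{Edge}(I,x)$ returns $\theta_I(x)$.*

Touch on a single point gives the value of $y$ there. Call a fraction *small* if its numerator and denominator are $N^{O(1)}$ in absolute value.

**Proposition 2.** *The following hold for every path.*

1. *We have $p_I(a)\le x$ iff $a\ge\theta_I(x)$. The function $p_I$ is nonincreasing, and $h_I'=-p_I$ almost everywhere.*
2. *If $J\subseteq I$, the edge of $J$ at $x$ is contained in the edge of $I$ at $x$. They coincide if $J$ contains the latter.*
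3. *The slopes of any two chords over an interval of length $\ell$ differ by at most $3(\ell+1)$.*
4. *Given $O(1)$ numbers that include $\theta_I(x)$, one can identify it with $O(1)$ Touch queries.*
5. *For a fixed integer $r$, the set of integer vertices of $[u,r]$ changes only when $u$ passes a small fraction. The same holds with the two ends exchanged.*

*Proof.* For (1), the point $p_I(a)$ is also the leftmost maximizer of the concave function $\operatorname{conv}_I y(\xi)-a\xi$, and $h_I$ is a maximum of finitely many linear functions.

For (2), a vertex of $I$ that lies in $J$ is still an extreme point of the smaller hull. If $J$ contains the edge $[p,q]$ of $I$, then on $[p,q]$ the function $\operatorname{conv}_J y$ lies between the chord and $\operatorname{conv}_I y$, and these agree.

For (3), a chord slope is an average of slopes of unit segments, and consecutive ones differ by at most $3$.

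For (4), choose $x'$ strictly between $x$ and $\min(\lfloor x\rfloor+1,v)$. It is interior to the edge at $x$, so $\theta_I(x)$ is the unique minimizer of $h_I(a)+ax'$.

For (5), let $l-1<u<l$ with $l$ an integer. The upper hull over $[u,r]$ consists of a tangent from $(u,y(u))$ to the hull over $[l,r]$, followed by the rest of that hull. The tangent vertex changes only when $(u,y(u))$ crosses a line through two integer points of the path. This is a linear equation in $u$ with integer coefficients of size $N^{O(1)}$. $\square$

## 4 SOLO

Let $N$ be a power of two exceeding a sufficiently large absolute constant. Let $b$ be the least power of two with $b\ge\log^6N$, and call an interval *short* if its length is at most $2b$. We reduce every query to $O(1)$ queries on short intervals. After two such reductions the intervals are small enough to tabulate all cases.

Memory is counted in *fields* of $O(\log N)$ bits. Tables are *affordable* if they occupy $O(N/\log^2N)$ fields and can be built in $O(N)$ time. A *dyadic* interval has the form $[i2^k,(i+1)2^k]$ with $k\ge0$.

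### 4.1 Step functions and preprocessing

The tables consist of step functions. We store their values both at and between breakpoints, so ties need no separate treatment.

**Proposition 3.** *Suppose a step function has $m\ge1$ sorted breakpoints, all small fractions, and each of its values occupies $O(1)$ fields. It can be evaluated in constant time in either of the following cases.*

*(a) The breakpoints have denominators at most $U$ and lie in an interval of length at most $U$, where $2\le U\le N^{O(1)}$. For any fixed $c>0$, the space in fields and the construction time are $O(mU^c)$.*

*(b) We have $m=O(\log N)$. The space is $O(m)$ fields and the construction time is $O(\log^2N)$.*

*Proof.* Let $a_1$ be the first breakpoint. In (a), the monotone map $a\mapsto\lfloor U^2(a-a_1)\rfloor$ sends the breakpoints to distinct integers in $[0,U^3]$. The rank of the image of $a$ among these integers, followed by one exact comparison, locates $a$. Store the integers in a trie of degree $\lceil U^c\rceil$, with a rank in every slot. The trie has constant depth and $O(m)$ nodes.

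In (b), use the same map with $U=N^{O(1)}$ and a fusion tree. By [5], $m$ sorted $w$-bit integers can be stored in $O(m)$ words of $w$ bits, in time $O(mw)$, so that ranking takes $O(1+\log m/\log w)$ operations. Take $w=\Theta(\log N)$. $\square$

To fill the tables we need slower versions of the two queries. Suppose a monotone predicate switches at a fraction with numerator and denominator bounded by $U$. Bisection followed by a continued fraction expansion finds this fraction with $O(\log U)$ tests and operations [11].

Working upwards, store the slope $\theta_Q$ at the midpoint of every dyadic interval $Q$. By Proposition 2(1), Touch on a dyadic interval of length $B$ then takes $O(\log B)$ time by descent. The slope to be stored for $Q$ is the point where the predicate $h_{Q_{\rm left}}(a)\ge h_{Q_{\rm right}}(a)$ switches. It has denominator at most $B$ and lies within $O(B)$ of a known integer, so finding it takes $O(\log^2B)$ time. The total is $\sum_B(N/B)\,O(\log^2B)=O(N)$.

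For an interval whose endpoints are small fractions, Touch now takes $O(\log^2N)$ time. Searching on the predicate $p_I(a)\le x$ finds the slope of the edge at $x$ in $O(\log^3N)$ time. Touch at that slope and just below it gives the endpoints of the edge. We call this a *slow query*. The auxiliary structure is discarded after preprocessing.

### 4.2 Bounds with a prescribed slope

**Proposition 4.** *With affordable tables, Touch reduces to $O(1)$ operations and $O(1)$ short Touch queries.*

*Proof.* First let $Q$ be dyadic of length $B\ge b$, and cut it into blocks of length $b$. It suffices to find the leftmost block containing $p_Q(a)$. This block is a step function of $a$ with fewer than $B/b$ breakpoints, namely the slopes $\theta_Q(t)$ at the cuts $t$. Distinct breakpoints belong to distinct edges. The denominator of a breakpoint is at most the length of its edge.

Distribute the breakpoints among buckets $[ib,(i+1)b)$. By Proposition 2(3), an array of $O(B/b)$ buckets suffices. Consider a bucket with $m$ breakpoints whose edges have total length $W$. It contains at most $bW^{2/3}$ fractions with denominator at most $W^{1/3}$. Also, at most $W^{2/3}$ of its edges are longer than $W^{1/3}$. Thus

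$$m\le2bW^{2/3}.$$

Apply Proposition 3(a) to the bucket with $U=\max(W,b)$ and $c=1/12$. If $W\le b^6$, the cost is $O(m\sqrt b)$. If $W>b^6$, it is $O(bW^{3/4})=O(W/\sqrt b)$. Summing over buckets gives $\sum m\le B/b$ and $\sum W\le B$, so $Q$ costs $O(B/\sqrt b)$. All dyadic intervals together use $O(N\log N/\sqrt b)=O(N/\log^2N)$ fields.

Next let $T=[t,t+2^k]$, where $b$ divides $t$ and $2^k\ge b$. Split $T$ into $O(\log N)$ dyadic intervals of length at least $b$. The leftmost part containing $p_T(a)$ is a step function with $O(\log N)$ breakpoints, which we store by Proposition 3(b). There are $O((N/b)\log N)$ such intervals $T$. All the tables so far need $O((N/b)\log^2N)$ slow queries, so they are affordable.

Finally, any interval that is not short is the union of two short intervals and two possibly overlapping intervals of the form $T$. Compare the four answers. $\square$

### 4.3 The length of the edge

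The *scale* of an edge $[p,q]$ is the least power of two that is at least $\max(q-p,b)$. We first narrow down the scale of the desired edge without knowing its slope.

**Proposition 5.** *With affordable tables, given $x$ and an interval $I$ that is not short, one can list $O(1)$ numbers in constant time such that, if the edge at $x$ is longer than $b$, its scale is on the list.*

*Proof.* Let $I=[u,v]$ and let $[p,q]$ be the edge. Since $q-p>b$, one of the two points $t=b\lfloor x/b\rfloor$ and $t=b\lfloor x/b\rfloor+b$ satisfies $p\le t<q$. We try each of them that lies in $[u,v)$.

Suppose $v-t\ge t-u$, and choose $k$ with $2^k\le v-t<2^{k+1}$. If $q>t+2^k$, then $2^k<q-p<2^{k+2}$, which leaves two possible scales. Otherwise Proposition 2(2) shows that $[p,q]$ is the edge of $[u,t+2^k]$ at $t$.

For fixed $t$ and $k$, the scale of this last edge is monotone in $u$ by Proposition 2(2). It therefore has $O(\log N)$ breakpoints. They are small fractions by Proposition 2(5), since a length $q-u$ with integer $q$ can cross a scale boundary only at an integer $u$. Store this step function by Proposition 3(b).

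If $v-t<t-u$, choose $2^k\le t-u<2^{k+1}$ and argue in the same way with the edge of $[t-2^k,v]$ at $t$, as a function of $v$.

There are $O((N/b)\log^2N)$ breakpoints in all. Each is found with $O(\log N)$ slow queries, so the construction takes $O((N/b)\log^6N)=O(N)$ time. $\square$

### 4.4 The slope of the edge

Suppose the edge $[p,q]$ at $x$ has scale $B>b$, so that $B/2<q-p\le B$. Its slope will be the root of an increasing function whose derivative is the distance between two touching points. That distance is of order $B$. Coarse positions of the touching points therefore determine the derivative to high relative accuracy, and coarse positions are cheap to tabulate.

**Proposition 6.** *With affordable tables, given $I$, $x$ and a power of two $B\in(b,N]$, one can list $O(1)$ slopes using $O(1)$ operations and Touch queries. If the edge at $x$ has scale $B$, the list contains $\theta_I(x)$.*

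*Proof.* Let $\rho$ be the largest power of two not exceeding $B^{1/12}$, and put $s=B/\rho$. Since $N$ is large, $\rho\ge16$. Call the dyadic intervals of length $s$ *cells*.

*Pieces.* Let $J=I\cap[x-B,x+B]$. Take its largest subinterval with integer endpoints. Cut that subinterval at the multiples of $B/8$, and at its first and last multiples of $s$. Add the two endpoints of $J$ as one-point pieces. We get $O(1)$ pieces of length at most $B/8$. Each is a union of cells or lies within one cell.

We process every pair of pieces $P,Q$ with $\min Q-\max P\ge B/4$. The function $F=h_P-h_Q$ satisfies

$$F'=p_Q-p_P\in[B/4,\,2B],$$

so it has a unique root $a^*$. This root is the slope of the chord from $p_P(a^*)$ to $p_Q(a^*)$. If the edge $[p,q]$ has scale $B$, some processed pair has $p\in P$ and $q\in Q$. For that pair $h_P=h_Q=h_I$ at $\theta_I(x)$, so $a^*=\theta_I(x)$. It remains to find $a^*$ for an arbitrary processed pair.

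*The model.* Let $\bar P=P$ if $P$ is a union of cells, and otherwise let $\bar P$ be a cell containing $P$. Let $c_P(a)$ be the right endpoint of the leftmost cell of $\bar P$ containing $p_{\bar P}(a)$. Then $c_P$ depends only on $\bar P$, and

$$0\le c_P(a)-p_P(a)\le s.$$

Define $\bar Q$ and $c_Q$ in the same way. For integers $j$, put $a_j=j/B^3$ and define

$$\Phi(j)=B^3F(a_j),\qquad M(0)=0,\qquad M(j+1)-M(j)=c_Q(a_j)-c_P(a_j).$$

The increments of $M$ lie in $[B/8,3B]$.

The increment $\Phi(j+1)-\Phi(j)$ is the average of $p_Q-p_P$ over $[a_j,a_{j+1}]$. Each of $p_P$ and $p_Q$ is monotone with total variation at most $B/8$. Replacing the averages by the values at $a_j$ therefore changes any sum of consecutive increments by at most $B/4$. Consequently, for all $j,j'$,

$$\big|(M-\Phi)(j)-(M-\Phi)(j')\big|\le s\,|j-j'|+B/4. \tag{3}$$

*The iteration.* Consider the update

$$j^+=\min\{j'\in\mathbb Z:\ M(j')\ge M(j)-\Phi(j)\}. \tag{4}$$

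Let $j^*=\lfloor B^3a^*\rfloor$, so that $|\Phi(j^*)|\le2B$. By (3), the target $M(j)-\Phi(j)$ differs from $M(j^*)$ by at most $s|j-j^*|+9B/4$. Since the increments of $M$ are at least $B/8$,

$$|j^+-j^*|\le\frac8\rho\,|j-j^*|+19. \tag{5}$$

Start with $a_j$ equal to the slope of the path just to the right of $x$, which is an integer. Proposition 2(3) gives $|j-j^*|=O(B^4)$. The contraction factor in (5) is at most $\min(1/2,\,16B^{-1/12})$. So after a number of steps bounded by an absolute constant, $|j-j^*|\le39$. Hence

$$|a_j-a^*|\le\delta:=40B^{-3}.$$

*The exact slope.* The edge slopes of a piece have denominators at most $B/8$, so distinct ones differ by at least $64B^{-2}>2\delta$. Thus $p_P$ has at most one jump in $[a_j-\delta,a_j+\delta]$, and $p_P(a^*)$ is one of the two points $p_P(a_j\pm\delta)$. The same holds for $Q$. We list the slopes of the four resulting chords. One of them is $a^*$.

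*The tables.* Evaluating $\Phi$ takes two Touch queries. The function $M$ depends only on $(\bar P,\bar Q)$. Its increments change only at the $O(\rho)$ integers $\lceil B^3\theta_{\bar P}(t)\rceil$ and $\lceil B^3\theta_{\bar Q}(t)\rceil$, where $t$ runs over interior cell boundaries. By Proposition 2(3), these integers lie in an interval of length $O(B^4)$. The values of $M$ at them lie in an interval of length $O(B^5)$.

Apply Proposition 3(a) with $U=O(B^5)$ and $c=1/60$ to both lists, storing the linear formula of $M$ on each stretch. With $O(\rho^2)$ fields we can then evaluate $M$ and perform the inversion in (4) in constant time.

We tabulate $M$ for all pairs of intervals made of cells that are at distance at least $B/8$ and span at most $3B$. This includes every pair $(\bar P,\bar Q)$ that can occur. There are $O((N/s)\rho^3)=O(N\rho^4/B)$ such pairs. Scale $B$ therefore takes $O(N\rho^6/B)=O(N/\sqrt B)$ fields, and $O(N\log^3N/\sqrt B)$ time using slow queries. Summing over powers of two $B>b$ shows that the tables are affordable. $\square$

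### 4.5 The algorithm and its complexity

Algorithm 1 combines these steps.

**Algorithm 1** Edge$(I,x)$ for an interval that is not short

```
C ← { Edge(I ∩ [x−b, x+b], x) }                  // a short query
for each scale B in (b, N] listed by Proposition 5 do
    cut I ∩ [x−B, x+B] into pieces
    for each pair P, Q with min Q − max P ≥ B/4 do
        j ← B³ · (slope of the path just right of x)
        apply update (4) a constant number of times
        add the four chord slopes to C
return the element of C selected by Proposition 2(4)
```

If the edge has length at most $b$, the first line finds its slope by Proposition 2(2). Otherwise Propositions 5 and 6 put the slope in $C$.

**Theorem 1.** *A path of length $n$ can be preprocessed deterministically in $O(n)$ time into $3n+o(n)$ bits, so that Touch and Edge are answered exactly in $O(1)$ worst-case time.*

*Proof.* Store the second differences in a packed array, three bits each. Extend the path linearly, without storing the added zeros, so that its length $N$ is a power of two. Build the tables of Propositions 4–6. They take $O(N/\log N)$ bits.

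Every short interval lies in one of the windows $[2bi,2bi+4b]$. For each window, store the linear function that normalizes it, and build the same tables for the normalized path. The windows have length $N_1=\Theta(\log^6n)$ and total length at most $2N$. Their tables therefore take $O(n)$ time and $O(n/\log N_1)=o(n)$ bits. Each window receives the same number of bits, so its tables are located by one multiplication.

After these two reductions, a query has become $O(1)$ queries in windows of length $N_2=O((\log\log n)^6)$. A normalized path of this length is determined by $3N_2=o(\log n)$ consecutive bits of the packed array, which can be read in constant time. There are only $n^{o(1)}$ such paths. For each, a shared table stores:

- its values at integers;
- the slopes $\theta_I(x)$ for integer $x$ and the step function $p_I$, for every interval $I$ with integer endpoints;
- for every integer $r$, the right end of the first edge of $[u,r]$ as a step function of $u$, and the left end of the last edge of $[r,v]$ as a step function of $v$.

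By Propositions 2(5) and 3(a), this takes $N_2^{O(1)}$ space and time per path.

Now let $[u,v]$ lie in such a window, and let $I'$ be its largest subinterval with integer endpoints, if there is one. Touch compares $u$, $v$ and $p_{I'}(a)$. The edge at $x$ is an edge of $I'$, the first edge of $[u,\lfloor v\rfloor]$, the last edge of $[\lceil u\rceil,v]$, or the whole interval. This gives at most four slopes, and Proposition 2(4) selects the right one.

If at any stage the length is below the absolute constant assumed in this section, we answer directly from the path. $\square$

**Theorem 2.** *Let $f:[0,D]\to\mathbb R$ be $L_1$-Lipschitz or have an $L_2$-Lipschitz derivative, and let $n$ be given by (2). From $n+1$ evaluations of $f$ one can build, in $O(n)$ time, a structure of $3n+o(n)$ bits and $O(1)$ further words. For any interval $R\subseteq[0,D]$ it returns each of the following in $O(1)$ worst-case time:*

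1. *an $\varepsilon$-optimal upper bound on $R$;*
2. *for a given interior point $z$, an upper bound $g$ on $R$ with $g(z)\le\operatorname{conv}_R f(z)+\varepsilon/D$;*
3. *for a given slope, a sound intercept within $\varepsilon/D$ of the smallest one.*

*Proof.* Apply Theorem 1 to the sample. Touch gives the exact smallest intercept for $\tilde f+2\eta$. Edge followed by Touch gives an exact supporting line of $\operatorname{conv}_R(\tilde f+2\eta)$ at $z$. Proposition 1 then yields (3) and (2). Taking $z=x_c$ in (2) and using formula (1) gives the first claim. $\square$

## 5 Limits and an extension

### 5.1 Samples and memory

The first part of the next proposition is the usual hidden-bump argument.

**Proposition 7.** *In either smoothness class, a deterministic algorithm needs $\Omega(n)$ evaluations in the worst case, even for the single interval $[0,D]$. Any solution of the repeated bounding problem needs $\Omega(n)$ bits, whatever its query time.*

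*Proof.* There is a nonnegative bump of height $5\varepsilon/D$ and width $O(D/n)$ that lies in the class with constant $L_1/2$, respectively $L_2/2$. One can take a tent or a piecewise quadratic bump.

For $f=0$, a correct answer on $[0,D]$ is nonnegative and at most $\varepsilon/D$ at the center. It is therefore at most $2\varepsilon/D$ everywhere. If the algorithm makes fewer than $cn$ evaluations, for a small constant $c$, a bump fits between them. The algorithm returns the same answer for that bump, and the answer is unsound.

For the memory bound, start from $\frac{L_1}2|x-D/2|$, respectively $\frac{L_2}4x^2$. Add bumps in any subset of $\Omega(n)$ disjoint slots in $[D/2,D]$. In the second class the resulting $f$ is convex. In the first, it is linear on $[0,D/2]$, and nondecreasing and at most $f(0)$ on $[D/2,D]$. In both cases $(f(x)-f(0))/x$ is nondecreasing, so the optimal bound on $[0,t]$ is the chord.

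Let $t$ be the center of a slot. By (1), any correct answer on $[0,t]$ satisfies

$$f(t)\le2g(t/2)-f(0)\le f(t)+4\varepsilon/D.$$

This reveals whether the slot holds a bump. Different subsets therefore need different memory contents. $\square$

### 5.2 Smoothness is needed

We use the following lower bound of Pătraşcu and Thorup [12]. Deterministic predecessor search among $m$ integers in $[0,m^2)$, with $m\log^{O(1)}m$ cells of $O(\log m)$ bits, requires $\Omega(\log\log m)$ probes.

**Proposition 8.** *Allow arbitrary integer values $y_0,\dots,y_n\in[0,n^3]$. A deterministic structure with $n\log^{O(1)}n$ cells of $O(\log n)$ bits needs $\Omega(\log\log n)$ probes to return the endpoints of the edge at the center of a given interval.*

For paths, Theorem 1 returns these endpoints in constant time, using Touch at the edge slope and just below it.

*Proof.* Given a set $S$ of $m$ keys, let $S_j=\{t\in[0,m):jm+t\in S\}$. With an $O(m)$-cell table, predecessor search reduces to counting the elements of $S_j$ that are at least a given $t$.

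Form a list $z_0,\dots,z_{2m-1}$ as follows. For each $j$ in turn, append $|S_j|$ *separators*, where a separator in position $i$ has value $i+2m$. Then append the numbers $10m+t'+\frac12$ for $t'\in S_j$ in decreasing order. Let $l_j$ be the position of the first of these numbers. Put $n=11m$ and

$$y_0=1,\qquad y_{i+1}=y_i\Big(1-\frac1{z_i-i}\Big)\ \ (i<2m),\qquad y_i=0\ \ (i>2m).$$

Query the interval $[l_j,r]$ with $r=10m+t$. Its center lies to the right of $2m$. The edge there is $[i,r]$, where $i\in[l_j,2m]$ maximizes $\phi_i=y_i/(r-i)$. We have

$$\frac{\phi_{i+1}}{\phi_i}=\frac{1-1/(z_i-i)}{1-1/(r-i)}.$$

At an entry coming from $t'$, this ratio is $1+\Omega(m^{-2})$ if $t'\ge t$ and $1-\Omega(m^{-2})$ otherwise. It never exceeds $(1-\frac1{8m})^{-1}$. At a separator it is at most $(1-\frac1{2m})(1-\frac1{8m})^{-1}$. The product of these two upper bounds is $1-\Omega(1/m)$.

Every entry of a later set is preceded by its own separator, so later positions cannot attain the maximum. The maximizer is therefore $l_j+|\{t'\in S_j:t'\ge t\}|$, and it wins by a factor $1+\Omega(m^{-2})$.

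All nonzero $y_i$ lie in $[1/4,1]$. For large $m$, multiplying them by $m^3$ and rounding to integers does not change the maximizer. The edge thus gives the required count. $\square$

### 5.3 Functions of several variables

For boxes we prove a weaker query bound, counting arithmetic operations on real numbers.

**Proposition 9.** *Fix $d\ge2$ and $\gamma>0$. Let $f$ be $L_1$-Lipschitz on $[0,1]^d$ and let $\varepsilon\le L_1/2$. After $O((L_1/\varepsilon)^{d+\gamma})$ preprocessing, an $\varepsilon$-optimal bound on any axis-parallel box takes $O(\log(L_1/\varepsilon))$ operations.*

*Proof.* Fix an integer $k\ge3d/\gamma$. Rescale so that $f$ is $1$-Lipschitz on $[0,n]^d$, where $n=\rho^k=\Theta(L_1/\varepsilon)$ for an integer $\rho$. With a large enough constant in $n$, it suffices to achieve height error $O(1)$.

For a box $R$ we must minimize

$$H(\boldsymbol a)=\max_{\boldsymbol x\in R}\big(f(\boldsymbol x)+\boldsymbol a\cdot(\boldsymbol x_c-\boldsymbol x)\big).$$

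If $a_j>1$, all maximizers lie on the lower facet in coordinate $j$, so $H$ increases with $a_j$. The case $a_j<-1$ is symmetric. Hence a minimizer $\boldsymbol a^*$ lies in $A=[-1,1]^d$. On $A$, replacing $R$ by the lower corners of the unit grid cubes that it meets changes $H$ by $O(1)$.

For $0\le i<k$, a *run* of level $i$ is a union of consecutive aligned groups of $\rho^i$ indices inside one aligned group of $s=\rho^{i+1}$ indices. Every range of indices splits into at most $2k$ runs. The numbers $s$, summed over all runs, total at most $kn\rho^2$.

For every product of runs and every slope in $A\cap\prod_j s_j^{-1}\mathbb Z$, store a near-maximizer of $f(\boldsymbol x)-\boldsymbol a\cdot\boldsymbol x$. There are $O((n\rho^2)^d)$ entries. Using the nearest stored slope adds error at most $d$. Each entry is computed by lookups in at most $\rho^d$ products of groups, each group being a run of lower level or a single index. Over $k$ levels the error stays $O(1)$, and the total time is $O(n^d\rho^{3d})=O(n^{d+\gamma})$.

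Thus for any $\boldsymbol a\in A$ we obtain, in constant time, an affine function $\ell\le H$ on $A$ with $\ell(\boldsymbol a)\ge H(\boldsymbol a)-C$, for a constant $C$. If $\ell$ is constant, $\boldsymbol a$ is already near-optimal. Otherwise use $\ell$ as a cut in the ellipsoid method, and cut centers outside $A$ by a facet of $A$. A point of $A$ discarded at center $\boldsymbol a$ has value at least $H(\boldsymbol a)-C$.

After $O(\log n)$ steps the remaining volume is less than that of $\boldsymbol a^*+(A-\boldsymbol a^*)/n$. On this set $H\le\min H+O(1)$, and one of its points has been discarded. So the queried slope with the least $\ell(\boldsymbol a)$, given the value $\ell(\boldsymbol a)+C$ at $\boldsymbol x_c$, defines a sound bound with error $O(1)$. $\square$

## 6 Conclusion

For univariate functions that are Lipschitz or have a Lipschitz derivative, near-optimal linear bounds have the same asymptotic cost as interval bounds: linear preprocessing, a constant number of bits per sample, and constant time per interval. The size of the sample and the memory cannot be reduced by more than constant factors, and constant time fails for arbitrary sequences. Two questions remain open: whether constant query time with near-linear memory is possible for boxes in two or more variables, and whether iteration (4) can be made competitive at practical tolerances.
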